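# A Direct Proof of the Convergence of Stochastic Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give elementary proofs of Hofbauer and Sandholm's representation theorem for random payoff disturbances and of their convergence theorem for stochastic fictitious play. The latter concerns symmetric two-player games that are zero sum, have an interior ESS, are potential games, or are strictly supermodular. The disturbances are i.i.d. with a bounded, strictly positive density, which need not be smooth.

## 1. Introduction

In stochastic fictitious play (Fudenberg and Kreps (1993)), players respond optimally to the time average of past play after their payoffs are hit by random shocks. Early convergence results covered games with two strategies per player. Hofbauer and Sandholm (2001, 2002) extended them to four classes of games with many strategies. Their analysis has two main theorems. The first (Theorems 2.1–2.2 of the 2001 paper) replaces the shocks by a deterministic perturbation of payoffs. The second (Theorem 4.1) establishes global convergence.

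The existing proof of convergence draws on a large body of theory. Limit sets are shown to be chain recurrent (Benaïm and Hirsch (1999)), and the chain recurrent set is then located using Lyapunov functions, Sard's theorem, and the structure theory of monotone flows (Hirsch (1999)). Unstable limits are removed by the invariant manifold arguments of Pemantle (1990) and Benaïm (2000). For supermodular games this gives convergence only with two or three strategies.

The closest later work is Benaïm and Faure (2012), who treat multiplayer supermodular games of any size by adding a nonconvergence theorem for normally hyperbolic sets. They show that the limit set is an ordered arc of rest points, and a single point if the dynamics are analytic.

In this paper we prove both theorems from first principles. Our most advanced tools are the inverse function theorem, the maximal inequality for supermartingales, and Lévy's zero-one law. The main simplification is in the convergence theorem, where we never solve a differential equation or construct an invariant manifold. We instead compare the process with a slightly altered copy of itself. This also gives stronger conclusions: the smoothness assumptions on the density disappear, and in symmetric strictly supermodular games of any size, beliefs converge to a single point.

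Section 2 proves the representation theorem. Section 3 states the convergence theorem and prepares its proof, which Section 4 carries out. Section 5 concludes. The two coupling arguments are in the Appendix.

## 2. The Perturbed Best Response Function

Let $A\in\mathbf R^{n\times n}$, $n\ge2$, be the payoff matrix of a symmetric two-player game. We write $\Delta$ for the simplex, $e_i$ for its vertices, $\mathbf R^n_0=\{z: z\cdot\mathbf 1=0\}$ for its tangent space, and $|\cdot|$ for the maximum norm. Derivatives of functions on $\Delta$ are taken along $\mathbf R^n_0$.

### 2.1 Choice Probabilities

Throughout, the shocks $b_1,\dots,b_n$ are i.i.d. with distribution function $F$ and a bounded, strictly positive density $f$. For $a\in\mathbf R^n$, let $I(a)$ be the almost surely unique maximizer of $a_i+b_i$. The *choice probability function* $C:\mathbf R^n\to\operatorname{int}(\Delta)$ is

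$$C_i(a)=P(I(a)=i)=\int f(t-a_i)\prod_{k\ne i}F(t-a_k)\,dt,$$

and the *perturbed best response function* is $B(x)=C(Ax)$.

Since $F$ is Lipschitz with $F'=f$ almost everywhere, dominated convergence shows that for $j\ne i$,

$$-\frac{\partial C_i}{\partial a_j}(a)=w_{ij}(a)\equiv\int f(t-a_i)f(t-a_j)\prod_{k\ne i,j}F(t-a_k)\,dt>0 .$$

The weights $w_{ij}=w_{ji}$ are continuous, because $f$ is bounded and translation is continuous in $L^1$. The identity $\sum_iC_i=1$ determines the remaining partial derivatives. Thus $C$ is continuously differentiable, and

$$y\cdot DC(a)z=\sum_{i<j}w_{ij}(a)(y_i-y_j)(z_i-z_j).\tag{1}$$

### 2.2 The Representation Theorem

A $C^2$ function $V:\operatorname{int}(\Delta)\to\mathbf R$ is *admissible* if $D^2V$ is everywhere positive definite on $\mathbf R^n_0$ and $|\nabla V(y)|\to\infty$ as $y$ approaches the boundary of $\Delta$.

**Theorem 2.1:** *There is an admissible $V$ such that for every $a\in\mathbf R^n$, $C(a)$ is the unique maximizer of $y\cdot a-V(y)$ over $\operatorname{int}(\Delta)$.*

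We take $V$ to be the expected amount by which the chosen strategy's shock falls short of the largest shock. The maximization property then follows by revealed preference.

*Proof:* Adding a constant vector to $a$ changes neither $C(a)$ nor the maximizers, so we restrict $a$ to $\mathbf R^n_0$. By (1), $DC$ is positive definite there. Hence $C$ is one-to-one, and by the inverse function theorem it has an open image and a $C^1$ inverse $g$.

The image is also closed in $\operatorname{int}(\Delta)$. Indeed, $C_i(a)\le P(b_i-b_j\ge a_j-a_i)$ for all $i,j$, so a sequence $a^k$ is bounded whenever $C(a^k)$ has an interior limit. By connectedness, the image is all of $\operatorname{int}(\Delta)$. We may therefore define

$$V(C(a))=E\big[\max_jb_j-b_{I(a)}\big].$$

The integrand lies in $[0,2|a|]$, so no moment condition is needed.

For any $a$ and $a'$ we have $a_{I(a)}+b_{I(a)}\ge a_{I(a')}+b_{I(a')}$. Subtract $\max_jb_j$ and take expectations. With $y=C(a)$ and $y'=C(a')$, the result is

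$$y\cdot a-V(y)\ge y'\cdot a-V(y').$$

So $C(a)$ is a maximizer. This inequality and its counterpart with $a$ and $a'$ exchanged give

$$g(y)\cdot(y'-y)\le V(y')-V(y)\le g(y')\cdot(y'-y).$$

Hence $\nabla V=g$, and $D^2V(C(a))=DC(a)^{-1}$ is positive definite, which makes the maximizer unique. Finally, $C$ maps bounded sets into compact subsets of $\operatorname{int}(\Delta)$, so $|g|\to\infty$ at the boundary. ■

The value function $W(a)=\max_y(y\cdot a-V(y))$ satisfies $C(a)\cdot(a'-a)\le W(a')-W(a)\le C(a')\cdot(a'-a)$. Thus $\nabla W=C$.

### 2.3 Discussion

This proof needs no Legendre duality, but its ingredients are known. The interpretation of $V$ as an expected shock appears in Chiong, Galichon, and Shum (2016) and Galichon and Salanié (2022). Subtracting $\max_jb_j$ goes back to McFadden (1981). More general inversion results are due to Norets and Takahashi (2013) and Sørensen and Fosgerau (2022).

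## 3. Stochastic Fictitious Play

### 3.1 The Convergence Theorem

Two players choose pure strategies $Y^1_t,Y^2_t\in\{e_1,\dots,e_n\}$ in each period $t$. Let $Y_t=\frac12(Y_t^1+Y_t^2)$, and define *beliefs* by $Z_t=\frac1t\sum_{r\le t}Y_r$. The first choices are arbitrary. Given the past, $Y^1_{t+1}$ and $Y^2_{t+1}$ are independent with distribution $B(Z_t)$.

Let $RP=\{x:B(x)=x\}$ be the set of *rest points*. A rest point $x$ is *linearly stable* if all eigenvalues of $DB(x)-I$ on $\mathbf R^n_0$ have negative real part. It is *linearly unstable* if some eigenvalue has positive real part, and $LU$ denotes the set of such points.

We consider four classes of games.

- $A$ is *zero sum* if $A^T=-A$.
- $A$ has an *interior ESS* if some $\hat x\in\operatorname{int}(\Delta)$ satisfies $\hat x\cdot Ax>x\cdot Ax$ for all nearby $x\ne\hat x$.
- $A$ is a *potential game* if $A^T=A$.
- $A$ is *strictly supermodular* if $A_{jk}-A_{ik}$ is strictly increasing in $k$ whenever $j>i$.

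Hofbauer (2000) introduced the Lyapunov functions

$$\Lambda(x)=x\cdot Ax-V(x)-W(Ax),\qquad \Pi(x)=\tfrac12x\cdot Ax-V(x).$$

With $I_0$ the orthogonal projection onto $\mathbf R^n_0$, Hofbauer and Sandholm's regularity condition reads:

(R) $\;I_0(A-D^2V(x))$ is invertible on $\mathbf R^n_0$ for every $x\in RP$.

**Theorem 3.1:** *Let $f$ be bounded and strictly positive. From any initial choices, the following hold with probability one.*

(*i*) *If $A$ is zero sum or has an interior ESS, then $Z_t$ converges to the unique rest point, which is the unique maximizer of $\Lambda$.*

(*ii*) *If $A$ is a potential game, the limit points of $Z_t$ form a connected subset of $RP$. Under* (R), *$Z_t$ converges to a linearly stable rest point.*

(*iii*) *If $A$ is strictly supermodular, then $Z_t$ converges to a point of $RP-LU$.*

This contains Theorem 4.1 of Hofbauer and Sandholm (2001). They require smoothness of $f$ in (*ii*), and they obtain (*iii*) for $n\le3$ and bounded $f'$. For general $n$ they conclude that the limit set lies in $RP$ or in an invariant hypersurface, and (*iii*) shows that the first alternative holds.

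### 3.2 Removing the Noise

We use a standard inequality (see Freedman (1975)).

**Lemma 3.2:** *Let $M_t$ be a real martingale starting at zero with increments bounded by $2$, and let $Q_t$ be the sum of the conditional variances of its increments up to time $t$. If $0<\delta\le\frac12$ and $k>0$, then*

$$P(|M_t|\ge k+\delta Q_t\text{ for some }t)\le2\exp(-\delta k).$$

*Proof:* Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the processes $\exp(\pm\delta M_t-\delta^2Q_t)$ are positive supermartingales. Apply the maximal inequality. ■

Now replace each choice by its conditional expectation, defining

$$X_t=\frac1t\Big(Z_1+\sum_{r<t}B(Z_r)\Big),\qquad v_t=B(X_t)-X_t,\qquad u_t=B(Z_t)-B(X_t).$$

Then

$$X_{t+1}-X_t=\frac{v_t+u_t}{t+1}.\tag{2}$$

Let $m=\min_{i,\,x\in\Delta}B_i(x)>0$. For $t\ge2$, both $X_t$ and $B(X_t)$ lie in the compact convex set $K=\{x\in\Delta:\min_ix_i\ge m/2\}$.

Fix $\beta\in(0,\frac12)$. The process $t(Z_t-X_t)$ is a martingale. Lemma 3.2, with $\delta=t^{-\beta}/2$ and $k=t^{1-\beta}/2$, gives $P(|Z_t-X_t|>t^{-\beta})\le2n\exp(-t^{1-2\beta}/4)$. Summing over $t$,

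$$P\big(|Z_t-X_t|\le t^{-\beta}\text{ for all }t\ge s\big)=1-O(1/s).\tag{3}$$

So almost surely $Z_t-X_t\to0$ and $u_t=o(t^{-1/3})$.

### 3.3 Coupling and Unstable Rest Points

Let $(Sx)_i=\sum_{j>i}x_j$ for $1\le i<n$. We generate play from independent uniform variables $U^1_t,U^2_t$ on $[0,1]$. In period $t+1$, player $\ell$ chooses a strategy above $i$ exactly when $U^\ell_{t+1}<(SB(Z_t))_i$. Two copies $Z$ and $Z'$ driven by the same uniform variables then make different choices with conditional probability $O(|Z'_t-Z_t|)$.

**Proposition 3.3:** *In any game $A$, $P(Z_t\text{ converges to a point of }LU)=0$.*

If such convergence had positive probability, two histories differing only in their last few periods would both be likely to stay near an unstable point. But the gap between them is likely to grow. The Appendix gives the details.

Pemantle (1990) proves this type of result for smoother dynamics. Our use of the zero-one law is in the tradition of Hill, Lane, and Sudderth (1980). Jin et al. (2017) use two coupled trajectories to study escape from saddle points.

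## 4. Analysis of the Four Classes of Games

### 4.1 Zero Sum Games, Games with an Interior ESS, and Potential Games

These cases follow from Hofbauer's (2000) computation and a standard descent argument (compare Bertsekas and Tsitsiklis (2000)).

*Proof of Theorem 3.1 (i) and (ii):* In case (*i*), $z\cdot Az\le0$ for all $z\in\mathbf R^n_0$. This is clear for zero sum games. For an interior ESS, add the defining inequalities at $x=\hat x\pm\varepsilon z$.

Let $x\in K$ and $v=B(x)-x$. Since $\nabla V(B(x))=I_0Ax$ and $D^2V$ is uniformly positive definite on $K$, there is a $c>0$ such that

$$G(x)\equiv(Ax-\nabla V(x))\cdot v=\big(\nabla V(B(x))-\nabla V(x)\big)\cdot v\ge c|v|^2 .$$

In case (*i*), $\nabla\Lambda(x)\cdot v=G(x)-v\cdot Av\ge G(x)$. In case (*ii*), $\nabla\Pi(x)\cdot v=G(x)$. Let $L$ be $\Lambda$ or $\Pi$ accordingly. It is $C^2$ on $K$, so by (2), almost surely

$$L(X_{t+1})-L(X_t)\ge\frac{c|v_t|^2}{t+1}-O(t^{-4/3}).$$

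As $L$ is bounded on $K$, $\sum_t|v_t|^2/t<\infty$.

We also have $|v_{t+1}-v_t|=O(1/t)$. So each large $t$ with $|v_t|\ge\varepsilon$ begins a block of periods, of length proportional to $t$, that adds a fixed positive amount to this sum. Hence $v_t\to0$, and all limit points of $Z_t$ are rest points. They form a connected set because $Z_{t+1}-Z_t\to0$.

In case (*i*), distinct rest points $x$ and $y$ would satisfy

$$0<(\nabla V(x)-\nabla V(y))\cdot(x-y)=(x-y)\cdot A(x-y)\le0 .$$

So the rest point is unique. By Theorem 2.1, $\Lambda\le0$ with equality exactly at this point.

In case (*ii*), at any rest point $x$ we have

$$DB(x)-I=D^2V(x)^{-1}\,I_0(A-D^2V(x))\quad\text{on }\mathbf R^n_0 .$$

Under (R) this is the product of a positive definite operator and an invertible symmetric one, so its eigenvalues are real and nonzero. Rest points are therefore isolated, and $Z_t$ converges. By Proposition 3.3, all eigenvalues at the limit are negative. ■

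### 4.2 Supermodular Games

Let $A$ be strictly supermodular. Following Hofbauer and Sandholm, we express $B,Y_t,Z_t,X_t,v_t,u_t$ in the coordinates $Sx$, keeping their names. Equations (2) and (3) still hold. Vector inequalities are componentwise.

The $(i,j)$ entry of $DB$ is now $y\cdot DC\,z$, where $y$ is the indicator vector of $\{i+1,\dots,n\}$ and $z=A(e_{j+1}-e_j)$. The components of $z$ are strictly increasing, so by (1) this entry equals $\sum_{k\le i<l}w_{kl}(z_l-z_k)>0$. By compactness there is a $\kappa\ge1$ such that for all states $x$ and $x'$,

$$B(x')-B(x)=P(x'-x),\quad\text{with all entries of }P\text{ in }[1/\kappa,\kappa].\tag{4}$$

Here $P$ is the average of $DB$ along the segment from $x$ to $x'$.

Let $v^+$ and $v^-$ be the positive and negative parts of a vector $v$. The quantity $\mu(v)=\min\{|v^+|,|v^-|\}$ measures how far $v$ is from pointing up or down.

**Lemma 4.1:** *If $A$ is strictly supermodular, then $E\mu(v_t)=O(t^{-c})$ for some $c>0$.*

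To prove this, we push a copy of the process upward so gently that its law barely changes. Since the copy stays above the original, the gap between them must be small. The gap and $v_t$ obey nearly the same positive linear recursion, and this forces $\mu(v_t)$ to be small as well. The proof is in the Appendix. Its last step adapts the contraction of ratios by positive matrices due to Birkhoff (1957).

It remains to show that a path which moves essentially up or down cannot oscillate. This is a perturbed form of a familiar property of monotone flows (Smith (1995)).

*Proof of Theorem 3.1 (iii):* By Lemma 4.1, $\sum_t\mu(v_t)/t<\infty$ almost surely. Fix such a path on which also $Z_t-X_t\to0$ and $|u_t|\le t^{-1/3}$ for large $t$. Call a large $t$ *rising* if

$$|v_t^+|\ge n\kappa^2\big(|v_t^-|+t^{-1/3}\big),$$

and *falling* if this holds with $v^+_t$ and $v^-_t$ exchanged.

If $t$ is rising, then $P(v_t-t^{-1/3}\mathbf 1)\ge0$ for every matrix $P$ as in (4). We claim that $B(X_r)\ge B(X_t)$ for all $r\ge t$. If this holds in periods $t,\dots,r-1$, the definition of $X_r$ gives

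$$r(X_r-X_t)\ge(r-t)(v_t-t^{-1/3}\mathbf 1),$$

and (4) yields the claim in period $r$. Likewise, if $t$ is falling, then $B(X_r)\le B(X_t)$ for all $r\ge t$.

At all other large times, $|v_t|\le n\kappa^2(\mu(v_t)+t^{-1/3})$. By (2), the steps taken at those times have finite total length.

Suppose that some component $B_i(X_t)$ fails to converge. Whenever it lies strictly between its lower and upper limits, $t$ is neither rising nor falling. It must then cross that interval infinitely often using vanishing steps of finite total length, which is impossible.

So $B(X_t)$ converges. Hence $B(Z_t)$, $X_t$, and $Z_t$ converge to the same limit, which is a rest point. Proposition 3.3 excludes $LU$. ■

## 5. Conclusion

We proved the representation and convergence theorems using one derivative formula, one martingale inequality, and two couplings. We treated i.i.d. shocks and a single population, as in the statements of those theorems. We did not revisit Hofbauer and Sandholm's three other models or their multipopulation extensions. With several populations $DB$ has zero entries, so the argument of Section 4.2 would need modification.

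## Appendix

### The Proof of Proposition 3.3

Fix $x\in LU$ and let $J=DB(x)-I$. It suffices to find a neighborhood $N$ of $x$ such that $P(Z_t\in N\text{ for all large }t)=0$, since countably many such neighborhoods cover $LU$.

Split $\mathbf R^n_0$ into the $J$-invariant subspaces belonging to the eigenvalues with positive and with nonpositive real part. Let $p(d)$ and $q(d)$ be the norms of the two components of $d$. Using the Jordan form, choose these norms and $\eta>0$ so that for all small $h>0$,

$$p(d+hJd)\ge(1+3\eta h)p(d),\qquad q(d+hJd)\le(1+\eta h)q(d).\tag{5}$$

Some vector $e_i-e_j$ has $p>0$. Rescale $p$ and $q$ so that $p(e_i-e_j)=1\ge q(e_i-e_j)$, and put $\|d\|=\max\{p(d),q(d)\}$. Since $B$ is $C^1$, we can choose $N$ so that

$$\|B(z')-B(z)-(J+I)(z'-z)\|\le\tfrac\eta4\|z'-z\|\quad\text{for }z,z'\in N.\tag{6}$$

Fix $\delta\in(0,\frac12]$ with $4\delta\|J+I\|\le\eta$, and let $k$ be a large integer.

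Suppose that for some $t_0$ the event $\{Z_t\in N\text{ for all }t\ge t_0\}$ has positive probability. By Lévy's zero-one law, there are arbitrarily long histories given which its probability exceeds $1-m^{2k}/4$. Extend one of them by $k$ periods in two ways: both players always choose $i$, or both always choose $j$. Each extension has conditional probability at least $m^{2k}$, so given either one, the event has probability above $\frac34$.

Let $s\ge t_0$ be the length of the extended histories. Continue them as $Z'$ and $Z$ with the same uniform variables. With probability above $\frac12$, both stay in $N$ forever. Define

$$d_t=\frac1t\Big(k(e_i-e_j)+\sum_{r=s}^{t-1}\big(B(Z'_r)-B(Z_r)\big)\Big).$$

Then $t(Z'_t-Z_t-d_t)$ is a martingale starting at zero, whose increments have conditional variances $O(\|Z_t'-Z_t\|)$. By Lemma 3.2, if $k$ is large enough (independently of $s$), then with probability above $\frac12$,

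$$t\|Z'_t-Z_t-d_t\|\le\delta\Big(k+\sum_{r=s}^{t-1}\|Z'_r-Z_r\|\Big)\quad\text{for all }t\ge s.\tag{7}$$

Fix an outcome in both events. We show by induction that $p(d_t)=\|d_t\|$, that this quantity is nondecreasing, and that $\|Z'_t-Z_t\|\le2\|d_t\|$.

At time $s$ we have $p(d_s)=\|d_s\|=k/s$. Given the first two claims through period $t$ and the third before period $t$, (7) gives $\|Z'_t-Z_t-d_t\|\le2\delta\|d_t\|$. This proves the third claim in period $t$. Then (6) yields

$$d_{t+1}=d_t+\frac{Jd_t+\xi_t}{t+1},\qquad\|\xi_t\|\le\eta\|d_t\|.$$

Since $s$ is large, (5) implies that

$$p(d_{t+1})\ge\Big(1+\frac{2\eta}{t+1}\Big)\|d_t\|\ge q(d_{t+1}).$$

This completes the induction and shows that $\|d_t\|\to\infty$. But $d_t$ is bounded by its definition, a contradiction. ■

### The Proof of Lemma 4.1

Set

$$\gamma=\frac1{8\kappa^3},\qquad\lambda=2n\kappa+2,\qquad\theta=\frac\gamma\lambda,\qquad\alpha=\frac{1+\theta}2,\qquad\beta=\alpha(1-\theta).$$

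Then $\beta<\frac12<\alpha<\frac23$. Fix a large $t$, and let $s=\lfloor t^{\gamma/2}\rfloor$. All implied constants below are nonrandom and independent of $t$.

*Step 1: A copy pushed upward stays close.* Let $Z'$ agree with $Z$ through period $s$. For $r\ge s$, let it use the same uniform variables as $Z$, but with thresholds $B(Z'_r)+r^{-\alpha}\mathbf 1$. This moves probability $r^{-\alpha}\le m$ from strategy $1$ to strategy $n$. By (4) and induction, $Y'_r\ge Y_r$ and $Z'_r\ge Z_r$. Define

$$H_r=\frac1r\sum_{q=s}^{r-1}\big(B(Z'_q)-B(Z_q)+q^{-\alpha}\mathbf 1\big),\qquad h_r=|H_r|.$$

Then $r(Z'_r-Z_r-H_r)$ is a martingale starting at zero. By (4), the components of each summand are positive and within a factor $\kappa^2$ of one another. So for $r\ge2s$,

$$H_r\ge\kappa^{-2}h_r\mathbf 1,\qquad h_r\ge\tfrac12r^{-\alpha},\qquad h_{r+1}\ge\tfrac12h_r.\tag{8}$$

Let $\mathcal L$ be the likelihood ratio of the law of the copy's choices through period $t$ to that of the original's. Each altered choice contributes a factor with conditional mean $1$ and conditional second moment at most $1+2r^{-2\alpha}/m$. Hence

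$$E(\mathcal L-1)^2\le\prod_{r\ge s}(1+2r^{-2\alpha}/m)^2-1=O(s^{-\theta}).$$

Now $EH_t=E(Z'_t-Z_t)=E[(\mathcal L-1)Z_t]$. Since $H_t\ge0$, the Cauchy–Schwarz inequality gives

$$Eh_t=O(s^{-\theta/2}).\tag{9}$$

*Step 2: The gap and $v_r$ obey nearly the same recursion.* Each component of $Y'_r-Y_r$ lies in $[0,1]$, so its conditional variance is at most its conditional mean. Apply Lemma 3.2 with $\delta=\gamma/(n\kappa)$ and $k=s^{1/4}$. For $r\ge2s$, (8) gives $k\le\delta rh_r$. Together with (3), this shows that with probability $1-O(1/s)$,

$$|Z'_r-Z_r-H_r|\le2\delta h_r\quad\text{and}\quad|Z_r-X_r|\le r^{-\beta}\quad\text{for all }r\ge2s.\tag{10}$$

We work on this event, with $r\ge2s$. Since $|Z'_r-Z_r|\le2h_r$ and $r^{-\alpha}\le2h_r$, the definition of $H_r$ gives

$$h_{r+1}\le\Big(1+\frac\lambda{r+1}\Big)h_r\le2h_r.\tag{11}$$

Let $P_r$ be the matrix in (4) for the pair $X_r,X_{r+1}$. By (2),

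$$(r+1)v_{r+1}=(rI+P_r)v_r+(P_r-I)u_r,\tag{12}$$

and the last term is $O(r^{-\beta})$.

Because $DB$ is uniformly continuous, there is a constant $\bar h>0$ with the following property. If $h_r\le\bar h$, the matrix in (4) for the pair $Z_r,Z'_r$ is entrywise within $\delta$ of $P_r$. In that case (10) gives $|B(Z'_r)-B(Z_r)-P_rH_r|\le4n\kappa\delta h_r=4\gamma h_r$, and so

$$(r+1)H_{r+1}\ge(rI+P_r)H_r-4\gamma h_r\mathbf 1.\tag{13}$$

*Step 3: Their ratio contracts.* Let $\rho_r$ be the least $\rho\ge0$ such that $v_r\le\rho H_r$ or $-v_r\le\rho H_r$. Then $\mu(v_r)\le\rho_rh_r$, and $\rho_r\le\kappa^2/h_r$ by (8).

Suppose that $h_r\le\bar h$ and that $v_r\le\rho_rH_r$. The other sign is treated identically. Some component of $v_r$ is nonpositive, since otherwise $\rho_r=0$ and this inequality would fail. So the nonnegative vector $\rho_rH_r-v_r$ has a component of at least $\rho_rh_r/\kappa^2$, and hence

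$$(rI+P_r)(\rho_rH_r-v_r)\ge8\gamma\rho_rh_r\mathbf 1 .$$

Combining this with (12) and (13),

$$(r+1)v_{r+1}\le(r+1)\rho_rH_{r+1}-4\gamma\rho_rh_r\mathbf 1+O(r^{-\beta})\mathbf 1 .$$

By (8) and (11), the components of $H_{r+1}$ lie between $h_r/(2\kappa^2)$ and $2h_r$. Therefore

$$\rho_{r+1}\le\Big(1-\frac{2\gamma}{r+1}\Big)\rho_r+O\Big(\frac{r^{-\beta}}{rh_r}\Big).$$

Put $R_r=\rho_rh_r^\theta$. By (11), $h_{r+1}^\theta\le(1+\frac\gamma{r+1})h_r^\theta$. By (8) and the choice of $\beta$, $r^{-\beta}h_r^{\theta-1}\le2$. Thus

$$R_{r+1}\le\Big(1-\frac\gamma{r+1}\Big)R_r+O(1/r)\quad\text{if }h_r\le\bar h .$$

If instead $h_r>\bar h$, then $R_{r+1}\le\kappa^2h_{r+1}^{\theta-1}=O(1)$. So for a large enough constant $\bar R$, in both cases

$$(R_{r+1}-\bar R)^+\le\Big(1-\frac\gamma{r+1}\Big)(R_r-\bar R)^+ .$$

Since $R_{2s}\le\kappa^2h_{2s}^{\theta-1}=O(s)$, we obtain $R_t\le\bar R+O(s(s/t)^\gamma)$. This is $O(1)$ by the choice of $s$.

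On the event (10), then, $\mu(v_t)\le R_th_t^{1-\theta}=O(h_t^{1-\theta})$. Off it, $\mu(v_t)\le1$. Jensen's inequality and (9) give

$$E\mu(v_t)=O(1/s)+O\big(s^{-\theta(1-\theta)/2}\big),$$

which is $O(t^{-c})$ for some $c>0$. ■

## References

Benaïm, M. (2000). "Convergence with Probability One of Stochastic Approximation Algorithms Whose Average is Cooperative," *Nonlinearity* **13**, 601–616.

Benaïm, M., and M. Faure (2012). "Stochastic Approximation, Cooperative Dynamics and Supermodular Games," *Ann. Appl. Prob.* **22**, 2133–2164.

Benaïm, M., and M. W. Hirsch (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29**, 36–72.

Bertsekas, D. P., and J. N. Tsitsiklis (2000). "Gradient Convergence in Gradient Methods with Errors," *SIAM J. Optim.* **10**, 627–642.

Birkhoff, G. (1957). "Extensions of Jentzsch's Theorem," *Trans. Amer. Math. Soc.* **85**, 219–227.

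Chiong, K. X., A. Galichon, and M. Shum (2016). "Duality in Dynamic Discrete-Choice Models," *Quant. Econ.* **7**, 83–115.

Freedman, D. A. (1975). "On Tail Probabilities for Martingales," *Ann. Prob.* **3**, 100–118.

Fudenberg, D., and D. M. Kreps (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

Galichon, A., and B. Salanié (2022). "Cupid's Invisible Hand: Social Surplus and Identification in Matching Models," *Rev. Econ. Stud.* **89**, 2600–2629.

Hill, B. M., D. Lane, and W. Sudderth (1980). "A Strong Law for Some Generalized Urn Processes," *Ann. Prob.* **8**, 214–226.

Hirsch, M. W. (1999). "Chain Transitive Sets for Smooth Strongly Monotone Dynamics," *Dynamics of Continuous, Discrete, and Impulsive Systems* **5**, 529–543.

Hofbauer, J. (2000). "From Nash and Brown to Maynard Smith: Equilibria, Dynamics, and ESS," *Selection* **1**, 81–88.

Hofbauer, J., and W. H. Sandholm (2001). "Evolution and Learning in Games with Randomly Disturbed Payoffs," Working Paper 0205, Department of Economics, University of Vienna.

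Hofbauer, J., and W. H. Sandholm (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70**, 2265–2294.

Jin, C., R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan (2017). "How to Escape Saddle Points Efficiently," *Proc. 34th Int. Conf. on Machine Learning*, 1724–1732.

McFadden, D. (1981). "Econometric Models of Probabilistic Choice." In *Structural Analysis of Discrete Data with Econometric Applications*, C. F. Manski and D. McFadden, Eds. Cambridge: MIT Press.

Norets, A., and S. Takahashi (2013). "On the Surjectivity of the Mapping between Utilities and Choice Probabilities," *Quant. Econ.* **4**, 149–155.

Pemantle, R. (1990). "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Ann. Prob.* **18**, 698–712.

Smith, H. L. (1995). *Monotone Dynamical Systems*. Providence, RI: American Mathematical Society.

Sørensen, J. R.-V., and M. Fosgerau (2022). "How McFadden Met Rockafellar and Learned to Do More with Less," *J. Math. Econ.* **100**, 102629.
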